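# Analysis of hierarchical SSOR for arbitrary hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical SSOR (HSSOR) nests symmetric Gauss–Seidel factorizations over the lines and planes of a grid. The same recursion makes sense for any ordering of the unknowns and any nested family of blocks, and we ask which choice is best. We study the original method, with no relaxation parameter and no modification of the diagonal.

For every symmetric positive definite matrix, $d$ levels raise the smallest preconditioned eigenvalue by at most the factor $(1+\sqrt d)^2$ over diagonal scaling. This constant is sharp. For ill-conditioned, diagonally dominant Stieltjes matrices with sufficiently small individual couplings, a factor $(4/\pi^2-o(1))d$ can always be reached, and $4/\pi^2$ is sharp.

For the seven-point Dirichlet Laplacian on a cube, we determine the leading term of the smallest condition number attainable with one, two, three, or arbitrarily many levels. The line–plane–cube hierarchy is asymptotically optimal among all three-level hierarchies. Deeper nesting improves on it by a factor that tends to about $1.47$. The limit is given exactly by a Mahler measure equation.

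**Keywords:** SSOR, nested factorization, preconditioners, ordering, condition number, Mahler measure

**AMS classification:** 65F08, 65F10, 65F35, 65N22

## 1 Introduction

Consider a linear system $Au=f$ with a symmetric positive definite (SPD) matrix $A$ and an SPD preconditioner $B$. The standard convergence bounds for stationary iteration and for conjugate gradients depend on $\operatorname{cond}(B^{-1}A)$, the ratio of the extreme eigenvalues of $B^{-1}A$. Preconditioners of SSOR type are attractive because they need no setup and store no matrix other than $A$.

Kumar [7] studies a preconditioner of this type, HSSOR, derived from the nested factorization of Appleyard and Cheshire [2]. An SSOR approximation of each grid line serves as the pivot of an SSOR approximation of each plane. That in turn is the pivot for the cube. Using the periodic Fourier analysis of Chan and Elman [3], he estimates the condition number for the isotropic model problem, and he reports faster convergence than with SSOR.

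Nothing in the recursion requires the blocks to be lines and planes, or the number of levels to be three. We therefore ask:

> *Is line–plane–cube the best hierarchy, and how much can be gained by nesting further?*

Let $D$ be the diagonal of $A$. We measure a hierarchy by
$$
\operatorname{gain}(B)=\frac{\lambda_{\min}(B^{-1}A)}{\lambda_{\min}(D^{-1}A)} .
$$
The largest eigenvalue of $B^{-1}A$ is always $1$, so maximizing the gain minimizes the condition number. Our results are the following.

1. With $d$ levels, the gain is at most $(1+\sqrt d)^2$ for every SPD matrix. An anisotropic model problem attains this value in the limit (Theorem 1).
2. Let $A$ be a diagonally dominant Stieltjes matrix with $\lambda_{\min}(D^{-1}A)\le d^{-2}$ whose couplings are small in the sense of Theorem 2. Then some $d$-level hierarchy has gain at least $4d/\pi^2-O(d^{2/3})$. The complete graph shows that $4/\pi^2$ cannot be increased (Theorem 3).
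3. For the isotropic Dirichlet problem in three dimensions, as the mesh size tends to zero, the best gains with one, two and three levels tend to $4$, $5.76$ and $7.297\ldots$. The last value is attained by Kumar's hierarchy (Theorem 4).
4. For the constant-coefficient Dirichlet model problem in any dimension, the limit of the best gain over all hierarchies is determined by the Mahler measure of the shifted symbol (Theorem 5). In the isotropic three-dimensional case it is about $10.7$.

The case $d=1$ of the first bound is the known estimate $B\succeq D/4$ for symmetric Gauss–Seidel; see [9]. The influence of the ordering on one-level factorizations has long been studied, for instance by Duff and Meurant [4]. We know of no earlier optimization over hierarchies. Modifying the diagonal leads to a different class of methods, for which Fourier analysis gives a condition number $O(h^{-1})$ [8]. Our bounds do not concern that class.

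Section 2 defines the preconditioner and the model problem. Section 3 treats general matrices, and Section 4 finds the optimal hierarchies for the model problem. Section 5 gives a consequence for two-grid methods, Section 6 compares the constants, and Section 7 concludes.

## 2 Model problem and the preconditioner

We write $X\preceq Y$ if $Y-X$ is positive semidefinite, and $X\le Y$ for the entrywise order. Also, $\|u\|_X^2=u^TXu$, and $\mathbf 1$ is the vector of ones. The principal submatrix of $X$ on a set $K$ is $X_K$. A *Stieltjes matrix* is an SPD matrix with nonpositive off-diagonal entries. Its inverse is nonnegative.

**Definition 1.** A *hierarchy with $d$ levels* is an ordering of the unknowns together with partitions $\Pi_0,\dots,\Pi_d$ into intervals of that ordering, called blocks. The partition $\Pi_0$ consists of singletons, $\Pi_d$ has one block, and $\Pi_{j-1}$ refines $\Pi_j$. Consecutive partitions may coincide, so hierarchies with fewer levels are included.

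Let $L_j$ contain those entries of the strictly lower triangle of $A$ whose row and column lie in the same block of $\Pi_j$ but in different blocks of $\Pi_{j-1}$. Then
$$A_j=D+\sum_{i\le j}(L_i+L_i^T)$$
is the block diagonal part of $A$ for $\Pi_j$, and $A_d=A$.

**Definition 2.** The HSSOR preconditioner of the hierarchy is $B=B_d$, where
$$
B_0=D,\qquad B_j=(B_{j-1}+L_j)\,B_{j-1}^{-1}\,(B_{j-1}+L_j^T). \tag{1}
$$
We put $E=B-A$.

A solve with $B_j$ takes two sweeps, each of which solves once with every block of $B_{j-1}$. For fixed $d$, the cost is proportional to the number of nonzeros of $A$, with a factor $O(2^d)$.

The *model problem* is the finite difference discretization of $-\sum_{i=1}^m l_i\partial_i^2$ on the unit cube, with constants $l_i>0$ and homogeneous Dirichlet conditions. The grid is $\{1,\dots,n\}^m$ and $h=1/(n+1)$. After scaling by $h^2$, neighbours in direction $i$ are coupled by $-l_i$, and $D=aI$ with $a=2\sum_i l_i$. The smallest eigenvalue of $A$ and its eigenvector are
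$$
\lambda_1=2a\sin^2(\pi h/2),\qquad \varphi_x=\prod_i\sin(\pi hx_i).
$$

**Definition 3.** Order the grid lexicographically, with $x_1$ running fastest, and split the directions into $d$ consecutive groups. In the *coordinate hierarchy*, a block of $\Pi_j$ is obtained by fixing the coordinates of the groups after the $j$th. We write $w_j$ for the sum of the $l_i$ in group $j$.

For $m=3$ and $l_i=1$, the choice $w=(3)$ is point SSOR. The choice $w=(1,1,1)$ is the method of [7].

## 3 Analysis of HSSOR for general matrices

**Lemma 1.** *For every SPD matrix and every hierarchy the following hold.*

1. *$B_j$ is block diagonal for $\Pi_j$, and $B_j=F_jDF_j^T$ with $F_j$ unit lower triangular.*
2. *$B_j-A_j=\sum_{i\le j}L_iB_{i-1}^{-1}L_i^T$. Moreover, $\lambda_{\max}(B^{-1}A)=1$, so that*
$$\operatorname{cond}(B^{-1}A)=\max_{u\ne0}\frac{u^TBu}{u^TAu}.$$
3. *If $A$ is a Stieltjes matrix, then $0\le B_j^{-1}\le A_j^{-1}$ and $0\le B_j-A_j\le E$. Furthermore, $E\preceq\operatorname{diag}(E\mathbf 1)$.*

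*Proof.* We have $B_j=(I+Z)B_{j-1}(I+Z)^T$, where $Z=L_jB_{j-1}^{-1}$ is strictly lower triangular and block diagonal for $\Pi_j$. This gives part 1 by induction.

Expanding (1) gives the formula in part 2. Hence $E\succeq0$ and the first row of $E$ vanishes, so the largest eigenvalue is $1$.

In the Stieltjes case, $-Z\ge0$ by induction. Thus $(I+Z)^{-1}=\sum_k(-Z)^k\ge0$ and $B_j^{-1}\ge0$. Part 2 then gives $0\le B_j-A_j\le E$, and
$$A_j^{-1}-B_j^{-1}=A_j^{-1}(B_j-A_j)B_j^{-1}\ge0.$$
The last claim follows from $2u_xu_y\le u_x^2+u_y^2$. ∎

**Lemma 2.** *For a vector $u$, put $s_j=\|u\|_{B_j}$ and $\varepsilon_j=\|L_j^Tu\|_{B_{j-1}^{-1}}$. Then*
$$
s_j\ge s_{j-1}-\varepsilon_j,\qquad \sum_{j=1}^d\varepsilon_j^2=u^TEu .
$$

*Proof.* By (1), $s_j=\|B_{j-1}u+L_j^Tu\|_{B_{j-1}^{-1}}$, and the triangle inequality applies. The identity is Lemma 1(2). ∎

The next lemma determines the condition number of a coordinate hierarchy up to an additive error of one.

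**Lemma 3.** *For the model problem with a coordinate hierarchy, let $t_0=a$ and $t_j=(t_{j-1}-w_j)^2/t_{j-1}$. Then $t_dI\preceq B\preceq A+t_dI$, and*
$$
t_d/\lambda_1\le\operatorname{cond}(B^{-1}A)\le1+t_d/\lambda_1 .
$$

*Proof.* We have $t_j=t_{j-1}-2w_j+w_j^2/t_{j-1}$ and $t_0=2\sum w_j$. Therefore $t_{j-1}\ge2w_j$ and $t_d=\sum_jw_j^2/t_{j-1}$.

Let $\|u\|=1$, and note that $\|L_j\|\le w_j$. If $B_{j-1}\succeq t_{j-1}I$, then $\varepsilon_j\le w_j/\sqrt{t_{j-1}}$, and Lemma 2 gives
$$s_j\ge\sqrt{t_{j-1}}-w_j/\sqrt{t_{j-1}}=\sqrt{t_j}.$$
By induction $B_j\succeq t_jI$ for all $j$, and $u^TEu=\sum\varepsilon_j^2\le t_d$. Now apply Lemma 1(2). ∎

**Theorem 1.** *For every SPD matrix and every hierarchy with $d$ levels,*
$$
B\succeq\frac{D}{(1+\sqrt d)^2},\qquad\text{hence}\qquad \operatorname{gain}(B)\le(1+\sqrt d)^2 .
$$
*For each $d$, the constant is the best possible.*

*Proof.* By Lemma 2 and the Cauchy–Schwarz inequality,
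$$
s_0\le s_d+\sum_j\varepsilon_j\le s_d+\sqrt{d\,u^TEu}\le(1+\sqrt d)\,s_d .
$$
For sharpness, take the model problem with $m=d$ and $w_j=l_j=d+\sqrt d+1-j$. Then $a=(d+\sqrt d)^2$, and induction gives $t_j=(d+\sqrt d-j)^2$. By Lemma 3, the gain tends to $a/t_d=(1+\sqrt d)^2$ as $h\to0$. ∎

A gain proportional to $d$ does not require any grid structure.

**Theorem 2.** *There are an absolute constant $C$ and constants $c_d>0$ with the following property. Let $A$ be a Stieltjes matrix with $A\mathbf 1\ge0$ and at most $\Delta$ off-diagonal nonzeros per row, where $\Delta\ge2$. Suppose that $|a_{xy}|\le\eta a_{xx}$ for all $x\ne y$, with $\eta\log\Delta\le c_d$. Then some hierarchy with $d$ levels satisfies*
$$
B\preceq\Big(\frac{\pi^2}{4d}+Cd^{-4/3}\Big)D+Cd^{1/3}A .
$$
*If also $\lambda_{\min}(D^{-1}A)\le d^{-2}$, its gain is at least $4d/\pi^2-O(d^{2/3})$.*

*Proof.* We split the unknowns into $d$ layers and add one layer at each level.

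*Layer sizes.* Let $\ell(\alpha)=\int_0^\alpha\sqrt{s/(1-s)}\,ds$, so that $\ell(1)=\pi/2$. Define $\alpha_j$ by $\ell(\alpha_j)=j\pi/(2d)$, and put
$$
p_j=\alpha_j-\alpha_{j-1},\qquad f_j=\frac{\alpha_{j-1}p_j}{1-\alpha_{j-1}}+p_j^2\le1 .
$$
The integrand is increasing and is at least $\sqrt s$. Therefore
$$
\frac{\alpha_{j-1}p_j^2}{1-\alpha_{j-1}}\le\Big(\frac{\pi}{2d}\Big)^2,\qquad p_j\le p_1\le\Big(\frac{3\pi}{4d}\Big)^{2/3}.
$$
It follows that $\sum_jp_jf_j<\bar f$, where $\bar f=\pi^2/(4d)+4d^{-4/3}$.

Put $p_j'=p_j+\zeta$ and $\alpha_j'=\alpha_j+j\zeta$, and define $f_j'$ from these by the same formula. Choose $\zeta=\zeta(d)>0$ so small that $\alpha_{d-1}'<1$, $f_j'\le2$ and $\sum_jp_j'f_j'\le\bar f$.

*Choice of layers.* The matrix $Q=I-D^{-1}A$ has entries in $[0,\eta]$ and row sums at most $1$. Put each unknown independently in layer $V_j$ with probability $p_j$. We want
$$
\sum_{y\in V_j}Q_{xy}\le p_j'\qquad\text{for all }x\text{ and }j. \tag{2}
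$$
By Hoeffding's inequality, a given row violates (2) with probability at most $P=d\exp(-2\zeta^2/\eta)$. This event depends only on the neighbours of $x$, and fewer than $\Delta^2$ other rows share a neighbour with $x$. The Lovász local lemma [1] gives (2) with positive probability provided $eP\Delta^2\le1$. This holds if $c_d$ is small enough.

*The hierarchy.* Order the layers consecutively. Let $\Pi_j$ consist of $S_j=V_1\cup\dots\cup V_j$ and singletons. The nonzero entries of $L_j$ then lie in rows $V_j$ and columns $S_j$.

By (2), $-L_j^T\mathbf 1\le p_j'D\mathbf 1$, and $A_{j-1}\mathbf 1\ge(1-\alpha_{j-1}')D\mathbf 1$ on $S_{j-1}$. By Lemma 1(3), the vector $B_{j-1}^{-1}(-L_j^T\mathbf 1)$ is therefore at most $p_j'/(1-\alpha_{j-1}')$ on $S_{j-1}$ and at most $p_j'$ on $V_j$. Multiplying by $-L_j$ and using (2) again gives
$$(E\mathbf 1)_x\le a_{xx}f(x),\qquad\text{where } f(x)=f_j' \text{ for } x\in V_j.$$
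Also, $Qf\le\bar f\,\mathbf 1$.

*Averaging.* Use $a_{xx}=\sum_{y\ne x}|a_{xy}|+(A\mathbf 1)_x$, the inequality $u_x^2\le(1+\tau)u_y^2+(1+\tau^{-1})(u_x-u_y)^2$, and the identity
$$
u^TAu=\tfrac12\sum_{x\ne y}|a_{xy}|(u_x-u_y)^2+\sum_x(A\mathbf 1)_xu_x^2 .
$$
They give
$$
u^TEu\le\sum_xa_{xx}f(x)u_x^2\le(1+\tau)\bar f\,u^TDu+4(1+\tau^{-1})\,u^TAu .
$$
Taking $\tau=d^{-1/3}$ proves the matrix inequality. The bound on the gain follows from Lemma 1(2). ∎

The upper bound of Theorem 1 remains sharp within this class. To see this, replace direction $j$ of the extremal example by a group of $k$ directions of weight $l_j/k$, with $k$ large. The next theorem shows that the constant $4/\pi^2$ is sharp as well. Its matrices satisfy all the hypotheses of Theorem 2 when $N$ is large and $\delta$ is small.

**Theorem 3.** *Let $A=(1+\delta)I-\mathbf 1\mathbf 1^T/N$ have order $N\ge2$, with $\delta>0$. Every hierarchy with $d$ levels has gain at most $(4/\pi^2+o(1))d$ as $d\to\infty$, uniformly in $N$ and $\delta$.*

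*Proof.* Let $u=\mathbf 1/\sqrt N$ and $b=u^TBu=\delta+\sum_j\varepsilon_j^2$. The gain is at most $u^TDu/b\le1+1/b$. It suffices to show that $b\ge(\pi^2/4-o(1))/d$, and we may assume $b\le3/d$.

Call $|S|/N$ the mass of a set $S$, and let $u_S$ equal $u$ on $S$ and zero elsewhere. If $U$ is a union of blocks of $\Pi_{j-1}$ with masses $\beta_i$, then Lemma 1(3) and Cauchy–Schwarz give
$$
\|u_U\|_{B_{j-1}}^2\le\sum_i\beta_i(1-\beta_i)+b,\qquad
\varepsilon_j\ge\frac{|u^TL_ju_U|}{\|u_U\|_{B_{j-1}}}. \tag{3}
$$
Let $S_d$ be the whole set, and let $S_{j-1}$ be a largest block of $\Pi_{j-1}$ inside $S_j$. Write $\alpha_j$ for the mass of $S_j$, and put $p_j=\alpha_j-\alpha_{j-1}$.

First take $U=S_j$. The numerator in (3) is
$$\tfrac12\Big(\alpha_j^2-\sum_i\beta_i^2\Big)\ge\tfrac12\alpha_jp_j\ge\tfrac12p_j^2.$$
Since $\varepsilon_j^2\le b$, we get $p_j^4\le4b(1+b)$. Thus $\max_jp_j\to0$ as $d\to\infty$. Also $\alpha_0=1/N\le\max_jp_j$.

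Next let $U$ consist of $S_{j-1}$ and the blocks preceding it in $S_j$. Every pair with one member in $S_{j-1}$ and one in $S_j\setminus S_{j-1}$ has its earlier member in $U$. Hence
$$
\varepsilon_j\ge\frac{\alpha_{j-1}p_j}{\sqrt{\alpha_{j-1}(1-\alpha_{j-1})+p_j+b}} .
$$
For each fixed $\rho>0$, comparison with a Riemann sum gives
$$\sum_j\varepsilon_j\ge\int_0^1\frac{\alpha\,d\alpha}{\sqrt{\alpha(1-\alpha)+\rho}}-o(1).$$
The integral tends to $\pi/2$ as $\rho\to0$. Finally, $b\ge(\sum_j\varepsilon_j)^2/d$. ∎

## 4 Optimal hierarchies for the model problem

### 4.1 At most three levels

In this subsection $m=3$ and $l_i=1$. For the hierarchy of [7], Lemma 3 gives
$$
t_1=\frac{25}{6},\qquad t_2=\frac{361}{150},\qquad t_3=\frac{44521}{54150}.
$$
The limiting gain $6/t_3=7.297\ldots$ is below the general bound $(1+\sqrt3)^2=7.464\ldots$. We close this gap by using the fact that every site has an integer number of couplings at each level.

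Fix the constants
$$
c=\frac1{t_1}=0.24,\qquad \gamma=\frac{2}{1+1/t_2}=\frac{722}{511},\qquad \kappa=2(1-c)-\gamma=0.10708\ldots,\qquad \nu=0.0008 .
$$
Terminating decimals in this subsection are exact. With $z_+=\max(z,0)$, define
$$
\psi(p)=\frac{1-c^2}{6}\big((6-p)^2-25\big)+(\gamma+\nu)(p-1)-0.014\,p\,(p-2)_+ ,
$$
$$
g=q-c(6-p)+0.137\,r,\qquad H(g)=\max_{0\le z\le2/15}(2zg-6z^2).
$$

**Lemma 4.** *For all integers $p,q,r\in\{0,\dots,6\}$,*
$$
\Psi(p,q,r):=\psi(p)-\kappa(q-1)-\nu(r-1)+H(g)\ge0 .
$$

*Proof.* Put $\rho=(1-c^2)/6=0.15706\ldots$. Then
$$
\psi(p)=\rho(p-1)(p-2)+(\gamma+\nu-9\rho)(p-1)-0.014\,p(p-2)_+ ,
$$
and $\gamma+\nu-9\rho=0.000115\ldots$ is positive. Hence $\psi(p)\ge0$ for all the integers in question, and $\psi(0)>0.31$. Also $H\ge0$.

*Case $q=0$.* Here $\Psi\ge\kappa-5\nu>0$.

*Case $q=1$.* The claim is immediate if $r\le1$ or $p=0$. Otherwise $g\ge0.137r-0.2\ge0.074(r-1)$. The choice $z=0.074(r-1)/6$ gives
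$$H(g)\ge0.074^2(r-1)^2/6\ge\nu(r-1).$$

*Case $q\ge2$.* Write $g=0.8+(q-2)+0.24(p-1)+0.137r$ and take $z=2/15$. Then
$$
\Psi\ge\big[\psi(p)+0.064(p-1)\big]+\Big[\frac8{75}-\kappa+\nu\Big]+\Big(\frac4{15}-\kappa\Big)(q-2)+(0.036-\nu)\,r .
$$
Each of the four terms is nonnegative. ∎

**Theorem 4.** *For the isotropic three-dimensional model problem and $d\in\{1,2,3\}$, the minimum of $\operatorname{cond}(B^{-1}A)$ over all hierarchies with $d$ levels, in all orderings, is $(\tau_d+O(h))/\lambda_1$, where*
$$
\tau_1=\frac32,\qquad \tau_2=\frac{25}{24},\qquad \tau_3=\frac{44521}{54150}.
$$
*These leading terms are attained by the coordinate hierarchies $w=(3)$, $(2,1)$ and $(1,1,1)$.*

*Proof.* Lemma 3 gives the upper bounds, and Theorem 1 gives the lower bound for $d=1$. For the other cases, put
$$
b_j=\frac{\varphi^TB_j\varphi}{\|\varphi\|^2},\qquad W_j=-\frac{\varphi^TL_j\varphi}{\|\varphi\|^2},\qquad \langle f\rangle=\frac{\sum_xf_x\varphi_x^2}{\|\varphi\|^2}.
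$$
Since $\operatorname{cond}(B^{-1}A)\ge b_d/\lambda_1$, we must show that $b_d\ge\tau_d-O(h)$.

Let $p_x$ and $r_x$ count the later and the earlier neighbours coupled to $x$ at level 1. Let $q_x$ count the later neighbours coupled to $x$ at level 2.

We have $0\le\varphi\le1$ and $\|\varphi\|^2=h^{-3}/8$, and the values of $\varphi$ at neighbouring sites differ by at most $\pi h$. In a normalized sum of bounded local terms, we may therefore replace $\varphi_y$ by $\varphi_x$ for neighbours $x,y$. The error is $O(h)$, uniformly in the hierarchy. Writing $\doteq$ for equality up to such an error, we obtain
$$
W_1\doteq\langle p\rangle\doteq\langle r\rangle,\qquad W_2\doteq\langle q\rangle,\qquad b_1\doteq\langle(6-p)^2/6\rangle,\qquad \sum_jW_j\doteq3 .
$$

Expand (1) and use $\|y\|^2_{X^{-1}}\ge2v^Ty-v^TXv$ with $y=-L_j^T\varphi$. For every vector $v$,
$$
b_j\ge b_{j-1}-2W_j+\frac{-2v^TL_j^T\varphi-v^TB_{j-1}v}{\|\varphi\|^2}. \tag{4}
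$$
At the top level, the choice $v=\beta\varphi$ with $0<\beta<1$ gives
$$
b_d\ge(1-\beta^2)\Big(b_{d-1}-\frac{2}{1+\beta}W_d\Big). \tag{5}
$$

*Two levels.* Take $\beta=3/8$. Then
$$
b_2\ge\frac{55}{64}\Big\langle\frac{(6-p)^2}{6}-\frac{16}{11}(3-p)\Big\rangle-O(h).
$$
Over the integers, the expression in brackets is smallest at $p=2$, where it equals $40/33$. Thus $b_2\ge25/24-O(h)$.

*Three levels.* Apply (4) with $j=2$ and $v_x=(c+z_x)\varphi_x$. Here $z_x\in[0,2/15]$ attains the maximum in $H$ for the triple $(p_x,q_x,r_x)$.

Let $Z_x$ be the sum of $z_y$ over the $p_x$ later level-1 neighbours $y$ of $x$. Then $0\le Z\le2p/15$ and $\langle Z\rangle\doteq\langle rz\rangle$. Moreover,
$$
\frac{-2v^TL_2^T\varphi}{\|\varphi\|^2}\doteq2\langle(c+z)q\rangle,\qquad
\frac{v^TB_1v}{\|\varphi\|^2}\doteq\Big\langle\frac{(c(6-p)+6z-Z)^2}{6}\Big\rangle .
$$
Dropping the term $-2zZ$, we have
$$
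\frac{(c(6-p)+6z-Z)^2}{6}\le\frac{c^2(6-p)^2}{6}+2c(6-p)z+6z^2-Z\Big(2c-\frac{cp}{3}-\frac Z6\Big).
$$
The last product satisfies
$$
Z\Big(2c-\frac{cp}{3}-\frac Z6\Big)\ge Z(0.48-0.103p)\ge0.274\,Z-0.014\,p(p-2)_+ .
$$
Substituting in (4) gives
$$
b_2\ge\Big\langle\frac{1-c^2}{6}(6-p)^2-2(1-c)q-0.014\,p(p-2)_++H(g)\Big\rangle-O(h).
$$
Now use $t_2=25(1-c^2)/6-2(1-c)$, and add $\nu\langle p-r\rangle\doteq0$. By Lemma 4,
$$
b_2+\gamma(W_1+W_2-2)-t_2\ge\langle\Psi\rangle-O(h)\ge-O(h).
$$
Since $W_1+W_2\doteq3-W_3$, this says that $b_2-\gamma W_3\ge t_2-\gamma-O(h)$. Finally, (5) with $\beta=1/t_2$ gives
$$
b_3\ge(1-t_2^{-2})(t_2-\gamma)-O(h)=t_2-2+t_2^{-1}-O(h)=t_3-O(h).\qquad∎
$$

### 4.2 Arbitrarily many levels

We return to general $m$ and $l_i>0$, which are held fixed. For $s>0$, define
$$
\sigma(\theta)=\sum_i2l_i(1-\cos\theta_i),\qquad M(s)=\frac1{\pi^m}\int_{[0,\pi]^m}\log(\sigma(\theta)+s)\,d\theta .
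$$
Thus $M(s)$ is the logarithmic Mahler measure of $a+s-\sum_il_i(z_i+z_i^{-1})$. It is increasing and unbounded, and $M(0+)<\log a$ by Jensen's inequality. There is therefore a unique $\mu>0$ with
$$
M(\mu)=\log a . \tag{6}
$$

For a grid cube $K$ of side $k$, the eigenvalues of $A_K$ are $\sigma(\pi j/(k+1))$ with $j\in\{1,\dots,k\}^m$. Riemann sums give, for fixed $s>0$ and $k\to\infty$,
$$
k^{-m}\log\det(A_K+sI)\to M(s),\qquad k^{-m}\operatorname{tr}(A_K+sI)^{-1}\to M'(s). \tag{7}
$$

Equation (6) arises because, by Lemma 1(1), all the scalar pivots of $B$ equal $a$, whatever the hierarchy.

**Lemma 5.** *For every hierarchy and every cube $K$ of side $k$ in the grid,*
$$\mathbf 1^TE_K\mathbf 1\ge(\mu-o(1))k^m$$
*as $k\to\infty$, uniformly in $n$, in $K$ and in the hierarchy.*

*Proof.* The pivot of $B$ at $x$ is the minimum of $u^TBu$ over vectors with $u_x=1$ that are supported on $x$ and earlier sites. Restricting the support to $K$ can only increase this minimum. Hence $\det B_K\ge a^{k^m}$.

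Let $G=(A_K+\mu I)^{-1}$. The inequality $\log\det X\le\operatorname{tr}(X-I)$, applied to $X=G^{1/2}B_KG^{1/2}$, gives
$$
k^m\log a-\log\det(A_K+\mu I)\le\operatorname{tr}(GE_K)-\mu\operatorname{tr}G .
$$
By (6) and (7), $\operatorname{tr}(GE_K)\ge(\mu M'(\mu)-o(1))k^m$.

The Neumann series expresses $G_{xx}$ as a sum of positive weights over closed walks in $K$. The same sum over closed walks in $\mathbb Z^m$ equals $M'(\mu)$. Thus $G_{xy}\le\sqrt{G_{xx}G_{yy}}\le M'(\mu)$. Since $E_K\ge0$, we get $\operatorname{tr}(GE_K)\le M'(\mu)\,\mathbf 1^TE_K\mathbf 1$, and the lemma follows. ∎

The *comb hierarchy* of a box uses the lexicographic order and lets $\Pi_j$ consist of the first $j+1$ sites and singletons. Each $L_j$ then has at most one nonzero row, so the error matrix is diagonal, say $\operatorname{diag}(e_x)$.

**Lemma 6.** *For the comb hierarchy of any box, $0\le e_x\le a$. For a cube of side $k$, the mean of $e_x$ tends to $\mu$ as $k\to\infty$.*

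*Proof.* Let $c_x\ge0$ list the absolute couplings of $x$ to earlier sites. Then $e_x=c_x^TY^{-1}c_x$, where $Y$ is the restriction of $A+\operatorname{diag}(e)$ to those sites. By the Neumann series,
$$
e_x=\sum_{r\ge1}\ \sum_{x,y_1,\dots,y_r,x}\frac{\text{product of the weights }l_i\text{ of the }r+1\text{ steps}}{\prod_{j=1}^r(a+e_{y_j})}. \tag{8}
$$
The inner sum is over nearest-neighbour walks whose sites $y_j$ lie in the box and precede $x$. If all $e_y$ are replaced by $0$, the sum is $a$ times a return probability of a random walk. Hence $e_x\le a$.

By Lemma 1, $Y^{-1}\ge0$ and $Y=aFF^T$ with $F$ unit lower triangular. The diagonal entries of $Y^{-1}$ are therefore at least $1/a$. At every interior site this gives
$$
e_x\ge s_*:=\frac1a\sum_il_i^2 .
$$

Let $\Phi(s)$ be the sum (8) on the lexicographically ordered lattice $\mathbb Z^m$, with every $e_y$ replaced by $s$. Let $e^-$ and $e^+$ be the lower and upper limits of $e_x$, over all cubes, as the distance from $x$ to the boundary tends to infinity. Then $s_*\le e^-\le e^+\le a$.

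If this distance exceeds $T$, the walks with $r>T$ contribute at most $a(1+s_*/a)^{-T}$ to (8). Let the distance tend to infinity, and then let $T\to\infty$. We obtain
$$
e^+\le\Phi(e^-),\qquad e^-\ge\Phi(e^+). \tag{9}
$$

Next we identify $\Phi$. The lexicographic pivots of $A_K+sI$ lie in $[s,a+s]$. By the same expansion, they tend to $a+s-\Phi(s)$ away from the boundary. Their product is the determinant, so (7) gives
$$
\Phi(s)=a+s-\exp M(s).
$$
This is an instance of the Szegő-type formula of Helson and Lowdenslager [6].

For uniformly distributed $\theta$, the variable $X=a-\sigma(\theta)$ is symmetric about zero. It satisfies $|X|\le a$ and $\mathbb EX^2=2as_*$. Put $z=a+s$. Since $\exp M(s)\le z$, we have for $s\ge s_*$
$$
-\Phi'(s)\le\mathbb E\frac{z}{z-X}-1=\mathbb E\frac{X^2}{z^2-X^2}\le\frac{2as_*}{2as+s^2}<1 .
$$
By (9), $e^+-e^-\le\Phi(e^-)-\Phi(e^+)$, which now forces $e^+=e^-$. The common value is a fixed point of $\Phi$, so it equals $\mu$ by (6). The fraction of sites within any fixed distance of the boundary tends to zero, and the lemma follows. ∎

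**Theorem 5.** *Consider the model problem with fixed $m$ and $l_i>0$, and let $\mu$ solve (6). As $h\to0$, the minimum of $\operatorname{cond}(B^{-1}A)$ over all hierarchies, with any ordering and any number of levels, is*
$$
\frac{\mu+o(1)}{\lambda_1}=\frac{\mu+o(1)}{\pi^2\sum_il_i}\,h^{-2}.
$$
*Moreover, for each $\epsilon>0$ there are $d$ and $C$, independent of $h$, and hierarchies with $d$ levels such that $B\preceq(\mu+\epsilon)I+CA$.*

*Proof.* Tile the grid with cubes of side $k$, truncating those at the far faces.

*Lower bound.* Since $E\ge0$ and $\varphi\ge0$, Lemma 5 gives
$$
\varphi^TB\varphi\ge\sum_{K\text{ full}}\big(\min_K\varphi\big)^2\,\mathbf 1^TE_K\mathbf 1\ge(\mu-o_k(1))(1-O(kh))\|\varphi\|^2 .
$$
Let $h\to0$ and then $k\to\infty$.

*Upper bound.* Order the sites tile by tile. Use the comb hierarchy within every tile on the first $k^m-1$ levels, and join all the tiles at level $d=k^m$. Then
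$$
(E\mathbf 1)_x=e_x+(L_dB_{d-1}^{-1}L_d^T\mathbf 1)_x .
$$
Since $A\mathbf 1\ge0$, we have $-L_d^T\mathbf 1\le A_{d-1}\mathbf 1$. Lemma 1(3) gives $B_{d-1}^{-1}(-L_d^T\mathbf 1)\le\mathbf 1$. The second term above is therefore at most $a$, and it vanishes off the boundaries of the tiles.

Thus $E\mathbf 1\le2a\mathbf 1$. By Lemma 6, we can fix $k$ so that the mean of $E\mathbf 1$ on every full tile is at most $\mu+\epsilon/2$. If a vector $u$ has mean $\bar u$ on such a tile $K$, then for $\tau>0$,
$$
\sum_{x\in K}(E\mathbf 1)_xu_x^2\le(1+\tau)(\mu+\epsilon/2)\sum_{x\in K}u_x^2+2a(1+\tau^{-1})\sum_{x\in K}(u_x-\bar u)^2 .
$$
By the discrete Poincaré inequality, the last sums add up to at most $C_k\,u^TAu$ over all full tiles. The truncated tiles lie within distance $k$ of the Dirichlet boundary, so their total contribution is also at most a constant times $u^TAu$.

Choose $\tau$ small and use $E\preceq\operatorname{diag}(E\mathbf 1)$. This gives $B\preceq(\mu+\epsilon)I+CA$, and hence $\operatorname{cond}(B^{-1}A)\le(\mu+\epsilon)/\lambda_1+C$. ∎

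## 5 Two grid scheme

HSSOR is also proposed in [7] as a smoother. Let $P$ be an interpolation matrix of full column rank with fewer columns than rows. One smoothing step followed by an exact coarse correction has the error matrix
$$
T=\big(I-P(P^TAP)^{-1}P^TA\big)(I-B^{-1}A).
$$
For an SPD matrix $X$, put
$$K(X)=\max_{u\ne0}\min_v\frac{\|u-Pv\|_X^2}{\|u\|_A^2}.$$
Thus $K(D)$ is the usual weak approximation constant of the coarse space.

**Corollary 1.** *For every SPD matrix, every such $P$, and every hierarchy with $d$ levels,*
$$
\|T\|_A^2\ge1-\frac{2(1+\sqrt d)^2}{K(D)} .
$$

*Proof.* When $2B-A$ is SPD, the identity of Falgout, Vassilevski and Zikatanov [5] states that $\|T\|_A^2=1-1/K(\widetilde B)$, where $\widetilde B=B(2B-A)^{-1}B$. It applies because $B\succeq A$. By Theorem 1,
$$\widetilde B\succeq \frac B2\succeq \frac{D}{2(1+\sqrt d)^2}.\qquad∎$$

A bounded number of levels in the smoother therefore cannot compensate for coarse spaces with unbounded $K(D)$.

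## 6 Numerical values

The table evaluates Theorems 4 and 5 for the isotropic three-dimensional problem, in the limit $h\to0$.

| Levels | Best $\lambda_1\operatorname{cond}$ | Best $h^2\operatorname{cond}$ | Best gain | Bound of Theorem 1 |
|---|---|---|---|---|
| 1 (SSOR) | 1.5 | 0.0507 | 4 | 4 |
| 2 | 1.042 | 0.0352 | 5.76 | 5.83 |
| 3 (method of [7]) | 0.822 | 0.0278 | 7.30 | 7.46 |
| unrestricted | 0.560 | 0.0189 | 10.7 | – |

The last row is a numerical evaluation of (6) in the form
$$
\log\Big(1+\frac\mu6\Big)=\sum_{r\ge1}\frac{N_r}{2r\,(6+\mu)^{2r}},
$$
where $N_r=6,\,90,\,1860,\,44730,\dots$ counts the closed walks of length $2r$ from the origin of $\mathbb Z^3$.

The periodic estimate in [7] is $0.006\,h^{-2}$. Under the rule of [3], which takes the periodic mesh size to be half the Dirichlet one, it corresponds to about $0.024\,h^{-2}$. The difference from our $0.0278\,h^{-2}$ comes mainly from the term $L_1D^{-1}L_1^T$, which the Fourier calculation in [7] leaves out.

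## 7 Conclusion

For the isotropic Dirichlet problem on a cube, lines and planes form an asymptotically optimal three-level hierarchy. Further nesting can reduce the leading term of the condition number by the factor $\tau_3/\mu\approx1.47$ and no more. For general SPD matrices, the sharp bound on the gain with $d$ levels is $(1+\sqrt d)^2$, whereas the cost of the recursive solve can double with each level. We have not determined the optimum for the three-dimensional model problem at a fixed number of levels $d\ge4$, nor the rate at which it approaches the limit in Theorem 5.
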